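\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\mb}{\mathbf}
\DeclareMathOperator{\vol}{Vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ev}{ev}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Minimax Spectral Convergence Rate at a Given Bandwidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The eigenvalues of a graph Laplacian with bandwidth $h$ are estimates of those of a kernel operator $T_h$. We determine how well any estimator can do this job, given $n$ samples from a density on a $d$-dimensional compact submanifold that is only known to be bounded above and below. The minimax error for an eigenvalue of $(I-T_h)/h^2$ is
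$$\exp\left(-\Theta\left(\frac{\log n}{\log\left(e+\frac{\log n}{nh^d}\right)}\right)\right).$$
Thus a polynomial rate is possible exactly when $nh^d\gtrsim\log n$. Consistency is possible exactly when $nh^d\geq n^{-o(1)}$, which includes bandwidths at which most sample points have no neighbor within distance $h$.
\end{abstract}

\maketitle

\section{Introduction}

Spectral methods summarize a dataset by the low eigenpairs of a graph Laplacian. When the data are sampled from a $d$-dimensional manifold, this matrix is an empirical version of $I-T_h$, where $T_h$ is a normalized kernel operator with bandwidth $h$. Belkin and Niyogi~\cite{BN} related its spectrum to that of the manifold, and von Luxburg et al.~\cite{LBB} bounded the sampling error for a fixed kernel. Wang~\cite{Wang} let $h$ vary with the sample size $n$. Theorem~3.2 of that paper, its main theorem, bounds the difference between an empirical eigenvalue and the eigenvalue $\lambda_h$ of $T_h$ by $C/(\sqrt n\,h^{5d+3})$. Its target is $T_h$ itself, and it asks only that the density be continuous and bounded below.

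Most later work assumes a smooth density and targets a differential operator; see~\cite{GGHS,CG,CW}. Minimax rates in that setting are due to Garc\'ia Trillos, Li and Venkatraman~\cite{GLV} and to Chaubet and Divol~\cite{CD}. The best result we know in the setting of~\cite{Wang} is by Divol~\cite{Divol}. For compactly supported kernels and a slightly different normalization, he proves that a well-separated eigenvalue has relative error $O((nh^d)^{-1/2})$ when $nh^d\gtrsim\log n$. His class of measures contains all densities on a compact manifold that are bounded above and below. He conjectures that improving this rate by debiasing requires some smoothness~\cite[Remark~1.5]{Divol}.

These results leave open what is possible at a given bandwidth. In particular, $nh^d\gtrsim\log n$ is the condition for the neighborhood graph to be connected, and it is not clear that it should constrain an estimator that builds no graph.

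In this paper we find the logarithm of the minimax error up to constant factors, for all $n$ and all small $h$ (Theorem~\ref{thm:main}). Below the connectivity scale, no estimator has a polynomial rate. At that scale the minimax error is already $n^{-c}$, with no smoothness of the density, whereas the graph Laplacian errs by at least $c/\log n$. Consistent estimation remains possible when $nh^d\to0$, as long as the decay is slower than every power of $n$ (Corollary~\ref{cor:thr}). The manifold need not be known (Corollary~\ref{cor:unk}).

We use several existing ideas. Pairing moment-matched priors with unbiased estimates of approximating polynomials goes back to~\cite{LNS}; see also~\cite{CL,WY}, and~\cite{KV} for a functional of an inverse covariance matrix. Our hard instances are dilute composites. Their analysis is modeled on the Clausius--Mossotti formula and on the analytic representation of effective conductivity~\cite{GP}. That representation does not apply directly, because edge weights are quadratic in the density; Lemmas~\ref{lm:pick} and~\ref{lm:approx} overcome this. We also use smoothing as in~\cite{BIK}, hole filling~\cite{Widman}, and re-expansion of Taylor series as in~\cite{Barvinok}.

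\section{Background}

\subsection{Graph Laplacian}

Let $P$ be a probability measure on a submanifold $M\subset\R^D$. Put $k_h(x,y)=\exp(-|x-y|^2/h^2)$, $d_h(x)=\int k_h(x,y)\,dP(y)$ and
$$T_hf(x)=\int k_h(x,y)\,(d_h(x)d_h(y))^{-1/2}f(y)\,dP(y).$$
This operator is compact and positive semidefinite on $L^2(P)$. Let $\lambda_{k,h}(P)$ be its $k$-th largest eigenvalue and set $\mu_{k,h}(P)=(1-\lambda_{k,h}(P))/h^2$. We fix an index $i$ and abbreviate $\lambda_h=\lambda_{i,h}$ and $\mu_h=\mu_{i,h}$. For the empirical measure $P_n$, the operator $I-T_h$ is the symmetric normalized graph Laplacian of~\cite{Wang}.

Write $\kappa=(\pi h^2)^{-d/2}k_h$, $KP(x)=\int\kappa(x,y)\,dP(y)$ and $[f]=f(x)-f(y)$. For any complex measure $P$, define the bilinear forms
$$\EE_P(f,\varphi)=\frac1{2h^2}\iint\kappa\,[f][\varphi]\,dP\,dP,\qquad \BB_P(f,\varphi)=\int f\varphi\,KP\,dP .$$
We write $\EE_P(f)=\EE_P(f,f)$, and likewise for other forms. We identify a density with its measure. For positive $P$,
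\begin{equation}\label{eq:minmax}
\mu_{k,h}(P)=\min_{\dim V=k}\ \max_{0\neq f\in V}\ \EE_P(f)/\BB_P(f).
\end{equation}
This formula is invariant under scaling $P$, so we also use it for unnormalized measures. For a density $p$ bounded above and below, define $S_p$ on $L^2(M)$ by $(\EE_p+\BB_p)(S_pf,\cdot)=\BB_p(f,\cdot)$. It is self-adjoint for both $\BB_p$ and $\EE_p+\BB_p$, and its spectrum is the closure of $\{1/(1+\mu_{k,h}(p))\}_k$.

\subsection{Minimax Risk}

Let $\PP$ be the set of probability densities on $M$ with $a\leq p\leq b$. For estimators $\hat\mu$ based on $n$ i.i.d.\ samples, define
$$\RR(n,h)=\inf_{\hat\mu}\ \sup_{p\in\PP}\ \E_p|\hat\mu-\mu_h(p)| .$$
By~\eqref{eq:minmax} and~\eqref{eq:cons} below, $\mu_h$ is bounded on $\PP$ uniformly in $h$. All estimators are truncated at this bound.

Requiring $p$ to be continuous, as in~\cite{Wang}, does not change $\RR$. Indeed, heat flow approximates each $p\in\PP$ in $L^1$ by smooth members of $\PP$. For fixed $n$ and $h$, the law of the sample then converges in total variation. The kernel $k_h\sqrt{p(x)p(y)/(d_h(x)d_h(y))}$ converges in Hilbert--Schmidt norm, so $\mu_h$ converges too.

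\subsection{Notation}

Assumption~\ref{assum} below is in force throughout, and $h$ is small. The constants $c,C>0$ depend only on $M,a,b,i$ and may change between occurrences. Balls $B(x,\rho)$ are geodesic, and $\tau=\tau(x,y)=\dist_M(x,y)/h$. For a complex measure $q$, let
$$\|q\|_*=\sup_xh^{-d}|q|(B(x,h)).$$
Then $\kappa\leq C_Ah^{-d}e^{-A\tau}$ for every $A$, and $h^{-d}\int e^{-\tau/2}\,d|q|(y)\leq C\|q\|_*$.

Let $0=\mu_1<\mu_2\leq\cdots$ be the eigenvalues of $\frac14\Delta_M$, with real orthonormal eigenfunctions $\phi_k$. Let $V_k$ be the span of $\phi_1,\dots,\phi_k$. The standard kernel expansion~\cite{CoL} gives, for fixed smooth $u$,
\begin{equation}\label{eq:cons}
K1=1+O(h^2),\qquad \EE_1(u,f)=\tfrac14\int f\,\Delta_Mu\,dx+O(h)\|f\|_2 .
\end{equation}
We measure energy by
$$\gamma_f(x)=|f(x)|^2+h^{-2}\!\int\kappa\,|[f]|^2dy,\qquad \|f\|_H^2=\int\gamma_f\,dx,$$
and local energy by $G_f(x)^2=h^{-d}\int e^{-\tau}\gamma_f(y)\,dy$. Note that $G_f(y)\leq e^{\tau/2}G_f(x)$ and $\|G_f\|_2\leq C\|f\|_H$.

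\begin{lemma}\label{lm:smooth}
For each $f\in L^2(M)$ there is a smooth $f^\circ$ with
\begin{equation}\label{eq:smooth}
\begin{gathered}
|f^\circ|^2+|\nabla f^\circ|^2+h^{-2}|f-f^\circ|^2\leq C\gamma_f,\\
|f^\circ(x)|+h^{-1}|[f^\circ]|\leq Ce^{\tau}G_f(x).
\end{gathered}
\end{equation}
Moreover, there are $\alpha\in(0,1]$ and $\rho_0>0$ such that:
\begin{enumerate}
\item[(a)] $h^{-2}\iint\kappa e^\tau|[f]|^2dx\,dy\leq C\|f\|_H^2$;
\item[(b)] $\int w|f|^2\leq C((\int w)^\alpha+h^2)\|f\|_H^2$ whenever $0\leq w\leq1$;
\item[(c)] $\min_{z}\int_{B(x,\rho)}|f-z|^2\leq C\rho^2\int_{B(x,\rho)}\gamma_f$ for $h\leq\rho\leq\rho_0$;
\item[(d)] $\dist_{L^2}(f,V_k)\leq C(h+k^{-1/d})\|f\|_H$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a smooth $\zeta(x,y)\geq0$ supported in $\{\tau\leq1\}$, with $\int\zeta\,dy=1$ and $\zeta+h|\nabla_x\zeta|\leq Ch^{-d}$. Put $f^\circ(x)=\int\zeta f(y)\,dy$. For $x'\in B(x,h)$,
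\begin{gather*}
f^\circ(x)-f(x')=\int\zeta\,(f(y)-f(x'))\,dy,\\
\nabla f^\circ(x)=\int\nabla_x\zeta\,(f(y)-f(x'))\,dy.
\end{gather*}
Cauchy--Schwarz with $x'=x$ gives the first line of~\eqref{eq:smooth}. Averaging over $x'$ instead gives $|f^\circ|+|\nabla f^\circ|\leq CG_f$, and integration along a geodesic gives the second line.

Now split $f=f^\circ+(f-f^\circ)$. Part (a) follows from~\eqref{eq:smooth}. For (b), (c) and (d), apply to $f^\circ$ the Sobolev embedding, the Poincar\'e inequality and Weyl's law, respectively.
\end{proof}

\section{Main results}

\subsection{Minimax Rate}

\begin{assumption}\label{assum}
(1) $M\subset\R^D$ is a smooth, compact, connected submanifold without boundary, of dimension $d\geq1$, scaled so that $\vol(M)=1$; (2) $0<a<1<b<\infty$; (3) $i\geq2$.
\end{assumption}

No eigenvalue is assumed to be simple. Put
$$m=nh^d,\qquad \omega=\frac{\log n}{m},\qquad \Lambda=\frac{\log n}{\log(e+\omega)} .$$

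\begin{theorem}\label{thm:main}
There are $c,C,h_0>0$, depending only on $M,a,b,i$, such that for all $n\geq2$ and $0<h\leq h_0$,
$$c\,e^{-C\Lambda}\leq\RR(n,h)\leq C\,e^{-c\Lambda}.$$
\end{theorem}

The lower bound does not come from ill conditioning. The numbers $a$ and $b$ may be arbitrarily close to $1$. If $\mu_i$ is simple, the densities in the proof keep $\mu_h$ uniformly separated from the other eigenvalues.

\begin{corollary}\label{cor:thr}
In (1)--(3), let $h=h_n\leq h_0$ and $n\to\infty$.
\begin{enumerate}
\item $\RR\to0$ if and only if $\liminf\log(nh^d)/\log n\geq0$.
\item $\RR=O(n^{-\epsilon})$ for some $\epsilon>0$ if and only if $\liminf nh^d/\log n>0$.
\item If $1\leq m=n^{o(1)}$, then $\RR=o(m^{-A})$ for every $A$. In contrast, for uniform samples the graph Laplacian satisfies $|\mu_h(P_n)-\mu_h(1)|\geq c/m$ with probability tending to $1$.
\item Suppose an estimator satisfies $|\hat\lambda-\lambda_h(p)|\leq C/(\sqrt n\,h^{s})$ with probability at least $0.9$, for all $n$, all $h\leq h_0$ and all $p\in\PP$. Then $s\geq d/2-2$.
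\end{enumerate}
\end{corollary}

Part (4) limits how far any method can lower the exponent $5d+3$ of~\cite{Wang} uniformly over $\PP$.

\subsection{Unknown Manifolds}

The estimator in Theorem~\ref{thm:main} uses $M$, but this can be avoided. Fix a $C^\infty$-compact set of embeddings of a closed connected $d$-manifold into $\R^D$. Let $\mathfrak M$ be the set of their images, all assumed to have volume $1$.

\begin{corollary}\label{cor:unk}
Theorem~\ref{thm:main} remains true if the supremum in $\RR$ also runs over $M\in\mathfrak M$ and the estimator is not told $M$. The constants then depend on $\mathfrak M,a,b,i$.
\end{corollary}

\section{Proof of Theorem~\ref{thm:main}: The Lower Bound}

We raise the density by random amounts on many well-separated balls of radius $h$. Step I shows that the effect of one such inclusion is not too close to a polynomial in its height. Step II localizes this effect, and Step III sums it over the inclusions. Step IV builds two priors that the sample cannot tell apart.

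\subsection{Step I: A Single Inclusion}

Let $B$ be the unit ball of $\R^d$. Put $g(x)=\pi^{-d/2}e^{-|x|^2}$, $w_t=1+t1_B$ and $\ell_v(x)=v\cdot x$. Define
\begin{align*}
\DD(f,\varphi)&=\tfrac12\iint g(x-y)[f][\varphi]\,dx\,dy,\\
\WW_t(f,\varphi)&=\tfrac12\iint g(x-y)(w_t(x)w_t(y)-1)[f][\varphi]\,dx\,dy.
\end{align*}
Let $\dot H$ be the completion of $L^2(\R^d)$ under $\DD^{1/2}$. Its elements are locally square integrable functions modulo constants. By rotation invariance there is a function $\Phi\geq0$ with
\begin{equation}\label{eq:Phi}
\min_{\chi\in\dot H}\ \big(\DD(\chi)+\WW_t(\ell_v+\chi)\big)=\Phi(t)|v|^2,\qquad t\geq0 .
\end{equation}

\begin{lemma}\label{lm:pick}
There are $r_0,\beta\in(0,1)$ such that $\Phi$ extends holomorphically to $\{|t|<r_0\}\cup\Omega$, where
$$\Omega=\{t\notin(-\infty,0]:\ \re(1/t)>-\beta\}.$$
If $t\in\Omega$ and $\im t>0$, then $\im\Phi(t)\geq0$. Also $\Phi(0)=0$, $\Phi'(0)>0$, and $\Phi(t)/t\to0$ as $t\to+\infty$.
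\end{lemma}

\begin{proof}
Fix $|v|=1$ and $t>0$, and write $f=\ell_v+\chi$. Introduce a free function $\psi\in L^2(B)$ and minimize
\begin{equation}\label{eq:relax}
\DD(\chi)+t\int_B\int_{\R^d} g(x-y)(\psi(x)-f(y))^2\,dy\,dx+t^2\langle U\psi,\psi\rangle ,
\end{equation}
where $U\psi(x)=\int_Bg(x-y)[\psi]\,dy$. For $\psi=f|_B$ this is the functional in~\eqref{eq:Phi}. Since $g*\ell_v=\ell_v$, the Euler--Lagrange equations of~\eqref{eq:relax} on $B$ are
\begin{align*}
f(x)-g*f(x)+t\int_Bg(x-y)(f(x)-\psi(y))\,dy&=0,\\
\psi(x)-g*f(x)+t\int_Bg(x-y)(\psi(x)-\psi(y))\,dy&=0.
\end{align*}
Subtracting gives $\psi=f|_B$. Hence~\eqref{eq:relax} also has minimum $\Phi(t)$.

Minimizing over $\psi$ first, we obtain $\Phi(t)=\min_\chi(\DD(\chi)+\VV_t(f))$, where
\begin{align*}
\VV_t(f)={}&t\int_B\int_{\R^d} g(x-y)\big(f(y)-g*f(x)\big)^2dy\,dx\\
&+\Big\langle\frac{t^2U}{1+tU}\,g*f,\ g*f\Big\rangle_{L^2(B)} .
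\end{align*}
The operator $U$ annihilates constants. Its remaining spectrum lies in $[2\beta,2]$ for some $\beta\in(0,1)$, because $g$ is bounded below on $B-B$. For $t\in\Omega$ and $u\in[2\beta,2]$ we have $|1+tu|>1$ and
$$\im\frac{t^2u}{1+tu}=\big(1-|1+tu|^{-2}\big)\im t .$$
So for each $t\in\Omega$, the numbers $1$, $t$ and $t^2u/(1+tu)$, $u\in[2\beta,2]$, lie in one open half-plane whose boundary contains $0$. Thus $(\DD+\VV_t)(\chi,\bar\chi)$ is coercive on $\dot H$ after multiplication by a unit complex number. It is also coercive for small $|t|$.

By Lax--Milgram, the equation $\DD(\chi,\cdot)+\VV_t(f,\cdot)=0$ has a unique solution in these regions, and it is holomorphic in $t$. Its stationary value
$$\VV_t(f,\ell_v)=\DD(\chi,\bar\chi)+\VV_t(f,\bar f)$$
extends $\Phi$. The right side has nonnegative imaginary part when $t\in\Omega$ and $\im t>0$. The left side gives $\Phi(t)=t|B|/2+O(t^2)$ near $0$.

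Finally, testing~\eqref{eq:Phi} with $\chi=-\ell_v1_{\{|x|\leq\rho\}}$, $\rho>1$, gives
$$\Phi(t)\leq C_\rho+t\int_B\int_{|y|>\rho}g(x-y)|y|^2\,dy\,dx.$$
Divide by $t$, let $t\to\infty$, and then let $\rho\to\infty$.
\end{proof}

\begin{lemma}\label{lm:approx}
Let $t_0=\min\{r_0/8,\,b-1,\,1/a-1\}$. There is $C_1$ with the following property. For every $N\geq1$ there are probability measures $\nu_0,\nu_1$ on $[0,t_0]$ that have equal moments up to order $N$ and satisfy $\int\Phi\,d(\nu_1-\nu_0)\geq e^{-C_1N}$.
\end{lemma}

\begin{proof}
Let $\epsilon_N$ be the distance in $C[0,t_0]$ from $\Phi$ to the polynomials of degree at most $N$. By Hahn--Banach, it suffices to show $\epsilon_N\geq e^{-CN}$: the measures are then the normalized positive and negative parts of an extremal annihilating measure. Since $\epsilon_N$ is nonincreasing, we may take $N$ large. Write $\Phi(t)=\sum_{k\geq1}c_kt^k$ near $0$. We first find a large Taylor coefficient of order comparable to $N$.

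Put $\Gamma(z)=\Phi(-1/z)$. It is holomorphic on $\{|z|>1/r_0\}$ and on $\{\re z<\beta\}\setminus[0,\beta)$, and it is real on $(-\infty,0)$. It has $\im\Gamma\geq0$ on the quadrant $\{\re z<\beta,\ \im z>0\}$, which $\zeta(z)=-(z-\beta)^2$ maps onto the upper half-plane. Apply the Nevanlinna representation in the variable $\zeta$, and use
$$\frac1{\zeta(s)-\zeta(z)}=\frac1{2(\beta-s)}\Big(\frac1{s-z}+\frac1{z+s-2\beta}\Big).$$
This gives a finite positive measure $\sigma$ on $[0,\beta/2]$ such that, for each $\eta\in(0,\beta/2]$,
$$\Gamma_\eta(z)=\Gamma(z)-\int_{[0,\eta]}\frac{d\sigma(s)}{s-z}$$
extends holomorphically across $(-\infty,\eta)$. Hence $\Gamma_\eta$ is holomorphic outside $Z=\{\re z\geq\eta,\ |z|\leq1/r_0\}$. Moreover
$$\sigma(\{0\})=\lim_{z\uparrow0}(-z)\Gamma(z)=\lim_{t\to\infty}\Phi(t)/t=0.$$
Fix $\eta$ with $\sigma([0,\eta])\leq c_1/2$. Then fix $z_*\geq1$ and $\varrho<1$ such that the circle $\mathcal C=\{|1-z/z_*|=\varrho\}$ encloses $Z$.

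For a polynomial $q$, define
$$\mathcal I(q)=\frac{-1}{2\pi\mathrm i}\oint_{|z|=2/r_0}q\,\Gamma\,dz=\int_{[0,\eta]}q\,d\sigma-\frac1{2\pi\mathrm i}\oint_{\mathcal C}q\,\Gamma_\eta\,dz .$$
Then $\mathcal I(z^k)=(-1)^kc_{k+1}$. Fix an integer $A\geq2$ with $2eA\varrho^{A-1}\leq1/2$, and take
$$q(z)=\sum_{j=0}^N\binom{AN}{j}(z/z_*)^j(1-z/z_*)^{AN-j}.$$
We have $0\leq q\leq1$ on $[0,\eta]$ and $|q|\leq(2eA\varrho^{A-1})^N\leq2^{-N}$ on $\mathcal C$. Therefore
$$\mathcal I(1-q)\geq c_1/2-C2^{-N}\geq c_1/4.$$
The polynomial $1-q$ is divisible by $z^{N+1}$, and the absolute values of its coefficients sum to at most $3^{AN}$. Hence
\begin{equation}\label{eq:coef}
|c_k|\geq3^{-AN}c_1/4\quad\text{for some }N<k\leq AN+1 .
\end{equation}

Let $q_N$ attain $\epsilon_N$, and assume $\epsilon_N\leq1$. Bernstein's growth inequality for polynomials gives $|\Phi-q_N|\leq e^{CN}$ on $\{|t|\leq r_0/2\}$. Apply the two-constants theorem in this disc slit along $[0,t_0]$. It yields $|\Phi-q_N|\leq e^{CN}\epsilon_N^{\,c}$ on $\{|t|=r_0/4\}$. By Cauchy's estimate, the coefficient in~\eqref{eq:coef} is at most $(4/r_0)^{AN+1}e^{CN}\epsilon_N^{\,c}$ in modulus. Thus $\epsilon_N\geq e^{-CN}$.
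\end{proof}

\subsection{Step II: A Compactly Supported Corrector}

\begin{lemma}\label{lm:corr}
For $t\in[0,1]$ and an integer $R\geq1$ there is a linear map $v\mapsto\chi_{t,v}\in L^2(\R^d)$ with the following properties. For $|v|\leq1$, the function $\chi=\chi_{t,v}$ is supported in $\{|x|\leq R\}$, has $\|\chi\|_2\leq CR$, and satisfies
\begin{align*}
|\DD(\chi,\varphi)+\WW_t(\ell_v+\chi,\varphi)|&\leq CR^{-1/4}\DD(\varphi)^{1/2}\qquad(\varphi\in L^2),\\
\big|\DD(\chi)+\WW_t(\ell_v+\chi)-\Phi(t)|v|^2\big|&\leq CR^{-1/2}.
\end{align*}
\end{lemma}

\begin{proof}
Let $\chi^*$ be the minimizer in~\eqref{eq:Phi}. Since $0\leq\WW_t\leq3\DD$, both displayed bounds follow once $\DD(\chi-\chi^*)\leq CR^{-1/2}$.

The Euler--Lagrange equation reads $\DD(\chi^*,\varphi)=\int s\varphi$, where
$$s(x)=-\int g(x-y)(w_t(x)w_t(y)-1)[\ell_v+\chi^*]\,dy .$$
Antisymmetry gives $\int s=0$. Cauchy--Schwarz and $\WW_t(\ell_v+\chi^*)\leq C$ give $\|e^{|x|}s\|_2\leq C$. Hence $|\hat s(\xi)|^2\leq C\min(|\xi|^2,1)\leq C(1-\hat g(\xi))$.

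Put $\chi'=\sum_{k=0}^{R-1}g^{*k}*s$. Then $\DD(\chi^*-\chi',\varphi)=\int(g^{*R}*s)\varphi$, so
$$\DD(\chi^*-\chi')\leq C\int\frac{|\hat s|^2\hat g^{2R}}{1-\hat g}\leq CR^{-d/2}.$$
Let $\chi=\chi'1_{\{|x|\leq R\}}$. For $0<\epsilon\leq1$ we have $\int e^{\epsilon|x|}g^{*k}\leq Ce^{C\epsilon^2k}$. Young's inequality then gives $\|\chi-\chi'\|_2\leq CRe^{-\epsilon R+C\epsilon^2R}$, which is exponentially small for a small fixed $\epsilon$.
\end{proof}

\subsection{Step III: Expansion of the Eigenvalue}

Let $R$ be an integer with $R_0\leq R\leq h^{-\beta_0}$, where $R_0$ is a large constant and $\beta_0\leq1/4$ a small one. Let $x_1,\dots,x_J$ be a maximal $8Rh$-separated set in $M$, so that $Jh^d\asymp R^{-d}$. For $\mb t\in[0,t_0]^J$ put
$$p_{\mb t}=1+\sum_jt_j1_{B(x_j,h)} .$$
After normalization, $p_{\mb t}$ belongs to $\PP$.

Let $V$ be the eigenspace of $\frac14\Delta_M$ for $\mu=\mu_i$, and let $i_0$ be the number of eigenvalues below $\mu$. For a quadratic form $Q$ on $V\subset L^2(M)$, let $\ev(Q)$ be its $(i-i_0)$-th smallest eigenvalue. Define
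$$Q_{\mb t}(u)=h^d\sum_j\Big(\Phi(t_j)|\nabla u(x_j)|^2-\mu\,\Psi(t_j)\,u(x_j)^2\Big),$$
where $\Psi(t)=\iint g(x-y)(w_t(x)w_t(y)-1)\,dx\,dy$ is a quadratic polynomial.

\begin{lemma}\label{lm:dilute}
There is $\theta_1>0$ such that $|\mu_h(p_{\mb t})-\mu-\ev(Q_{\mb t})|\leq CR^{-d-\theta_1}$.
\end{lemma}

\begin{proof}
Write $p=p_{\mb t}$. Call a quantity \emph{negligible} if it is $O(R^C(h+e^{-R}))$. The exponents $C$ that occur below do not depend on $\beta_0$. So for small $\beta_0$, negligible quantities are $O(R^{-d-1})$.

\emph{Location of the spectrum.} The function $pKp$ is bounded. For fixed smooth $\phi$, \eqref{eq:cons} and Cauchy--Schwarz give
\begin{equation}\label{eq:crude}
\|pKp-1\|_1\leq CR^{-d},\qquad|(\EE_p-\EE_1)(\phi,f)|\leq C_\phi R^{-d/2}\|f\|_H .
\end{equation}
We claim that $\mu_{k,h}(p)\to\mu_k$ for each $k$, along any admissible sequence $(R,h,\mb t)$ with $R\to\infty$. Testing~\eqref{eq:minmax} with $V_k$ bounds the upper limit. The first $k$ eigenfunctions of $S_p$, taken $\BB_p$-orthonormal, are therefore bounded in $\|\cdot\|_H$. By Lemma~\ref{lm:smooth}(d) they converge in $L^2$ along a subsequence. By~\eqref{eq:cons} and~\eqref{eq:crude}, the limits are orthonormal eigenfunctions of $\frac14\Delta_M$ with the limiting eigenvalues. This bounds the lower limit.

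Thus, for large $R_0$, the eigenvalues with indices $i_0+1,\dots,i_0+\dim V$ form a cluster near $\mu$. All other eigenvalues are at distance at least $c$ from $\mu$.

\emph{Approximate eigenfunctions.} Let $u\in V$ with $\|u\|_2=1$, and put $v_j=\nabla u(x_j)$. On the disjoint balls $B_j=B(x_j,4Rh)$, use the coordinates $\xi=h^{-1}\exp_{x_j}^{-1}(x)$. In them,
\begin{equation}\label{eq:flat}
\begin{gathered}
\kappa\,dx\,dy=h^d\big(g(\xi-\xi')+O(R^4h^2)\big)\,d\xi\,d\xi',\\
u=u(x_j)+h\big(\ell_{v_j}(\xi)+O(R^2h)\big).
\end{gathered}
\end{equation}
Let $\chi_j=\chi_{t_j,v_j}$. Define $\tilde u=u+h\chi_j(\xi)$ on each $B_j$, and $\tilde u=u$ elsewhere. The map $u\mapsto\tilde u$ is linear, with $\|\tilde u-u\|_2\leq CRh$ and $\|\tilde u\|_H\leq CR$.

Let $\|f\|_H=1$ and $e_j^2=\int_{B_j}\gamma_f$. Take an $(Rh)^{-1}$-Lipschitz cutoff $\zeta_j$ that equals $1$ on $B(x_j,2Rh)$ and $0$ outside $B(x_j,3Rh)$. Let $z_j$ be the constant from Lemma~\ref{lm:smooth}(c) on $B_j$, and write $\zeta_j(f-z_j)=hF_j(\xi)$. That lemma, the product rule for increments and~\eqref{eq:flat} give
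$$\|F_j\|_2\leq CRh^{-d/2}e_j,\qquad\DD(F_j)\leq Ch^{-d}e_j^2.$$
Also $\sum_jh^{d/2}e_j\leq(Jh^d)^{1/2}\leq CR^{-d/2}$.

Consider $\EE_p(\tilde u,f)-\EE_1(u,f)$. By Lemma~\ref{lm:smooth}(a), the pairs with $\tau>R$ contribute a negligible amount. On the other pairs, the integrand vanishes unless both points lie in the same ball $B(x_j,2Rh)$, and there $[f]=h[F_j]$. Apply~\eqref{eq:flat} and restore the Gaussian tails in $\R^d$. Up to a negligible error, the difference equals
$$h^d\sum_j\Big(\DD(\chi_j,F_j)+\WW_{t_j}(\ell_{v_j}+\chi_j,F_j)\Big).$$
This is $O(R^{-d/2-1/4})$ by Lemma~\ref{lm:corr}.

Next, $\EE_1(u,f)=\mu\int uf+O(h)$. Cauchy--Schwarz, \eqref{eq:crude} and Lemma~\ref{lm:smooth}(b) give $\BB_p(\tilde u,f)=\int uf+O(R^{-d(1+\alpha)/2})$. With $\theta_1=\min(1/2,d\alpha)$, we obtain
\begin{equation}\label{eq:resid}
|(\EE_p-\mu\BB_p)(\tilde u,f)|\leq CR^{-(d+\theta_1)/2}\|f\|_H .
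\end{equation}

The same localization applies to $\BB_p(u)-\BB_1(u)$ and to
$$\EE_p(\tilde u)-\EE_1(u)-2\EE_1(u,\tilde u-u)=\EE_1(\tilde u-u)+(\EE_p-\EE_1)(\tilde u).$$
The term $\EE_1(u,\tilde u-u)$ is negligible by~\eqref{eq:cons}. Lemma~\ref{lm:corr} now gives
\begin{align*}
\EE_p(\tilde u)&=\mu+h^d\sum_j\Phi(t_j)|v_j|^2+O(R^{-d-1/2}),\\
\BB_p(\tilde u)&=1+h^d\sum_j\Psi(t_j)u(x_j)^2+O(R^{-d-1}).
\end{align*}
Both correction terms are $O(R^{-d})$, so
\begin{equation}\label{eq:ritz}
\EE_p(\tilde u)/\BB_p(\tilde u)=\mu+Q_{\mb t}(u)+O(R^{-d-\theta_1}).
\end{equation}

\emph{Passage to eigenvalues.} Use the inner product $\EE_p+\BB_p$, whose norm is equivalent to $\|\cdot\|_H$. Put $S'=S_p-(1+\mu)^{-1}$, and let $\Pi$ be the spectral projection onto the cluster. By~\eqref{eq:resid}, $S'\tilde u$ has norm $O(R^{-(d+\theta_1)/2})$. By the spectral gap, so does $(I-\Pi)\tilde u$. Since $\Pi$ commutes with $S'$, the Rayleigh quotients of $S'$ at $\tilde u$ and at $\Pi\tilde u$ differ by $O(R^{-d-\theta_1})$.

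Hence~\eqref{eq:ritz} also holds with $\Pi\tilde u$ in place of $\tilde u$. The linear map $u\mapsto\Pi\tilde u$ is injective, so it maps $V$ onto the range of $\Pi$. The min--max principle on that range finishes the proof.
\end{proof}

\subsection{Step IV: Two Indistinguishable Priors}\label{sec:priors}

Let $N\geq2$, and take $\nu_0,\nu_1$ from Lemma~\ref{lm:approx}. Let $\bar Q_k$ be the mean of $Q_{\mb t}$ under $\mb t\sim\nu_k^{\otimes J}$. The terms with $\Psi$ cancel in $\bar Q_1-\bar Q_0$. The balls $B(x_j,8Rh)$ cover $M$, and $\int|\nabla u|^2=4\mu\|u\|_2^2$ on $V$ with $\mu>0$. Therefore
$$(\bar Q_1-\bar Q_0)(u)\geq\delta\|u\|_2^2,\qquad\delta=ce^{-C_1N}R^{-d}.$$
So the numbers $\bar\mu_k=\mu+\ev(\bar Q_k)$ differ by at least $\delta$. Independence gives $\E\|Q_{\mb t}-\bar Q_k\|\leq Ch^d\sqrt J\leq CR^{-d-1}$.

Choose $R=\lceil e^{C_2N}\rceil$ with $C_2$ large. This is admissible provided that
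\begin{equation}\label{eq:adm}
N\leq c\log(1/h).
\end{equation}
Then $\delta\geq e^{-CN}$. By Lemma~\ref{lm:dilute} and Markov's inequality,
\begin{equation}\label{eq:sep}
\nu_k^{\otimes J}\big\{|\mu_h(p_{\mb t})-\bar\mu_k|\leq\delta/4\big\}\geq0.9,\qquad k=0,1 .
\end{equation}

First take $N=2$, which is admissible for $h\leq h_0$. By~\eqref{eq:sep} there are $\mb t,\mb t'$ whose eigenvalues differ by at least $c$. Cut the segment between them into $\lceil A\sqrt n\rceil$ equal pieces, with $A$ a large constant. The endpoints of some piece have eigenvalues at least $cn^{-1/2}$ apart, while their normalized densities have $\chi^2$-divergence at most $C/(A^2n)$. Le Cam's two-point bound gives $\RR\geq cn^{-1/2}$. This proves the lower bound when $n$ or $\omega$ is bounded.

Now let $n$ and $\omega$ exceed large constants, and take $N=\lceil4\Lambda\rceil+2$. Since $d\log(1/h)=\log(n/m)\geq\frac12\log n$, condition~\eqref{eq:adm} holds. Suppose we observe a Poisson process with intensity $2np_{\mb t}$. The counts in the balls $B(x_j,h)$ are sufficient for $\mb t$ and are independent under each prior. Given $\mb t$, the $j$-th count has law
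$$\mathrm{Poi}(m_j)*\sum_{k\geq0}\frac{(m_jt_j)^k}{k!}(\delta_1-\delta_0)^{*k},\qquad m_j=2n\vol B(x_j,h)\leq Cm,$$
where $\delta_0,\delta_1$ are point masses. The terms with $k\leq N$ have the same mean under both priors. For large $\omega$ we have
$$\frac N{Cm}\geq\frac{4\omega}{C\log(e+\omega)}\geq\sqrt{e+\omega}.$$
Also $J\leq Cn/m$. So the total variation distance between the two mixtures is at most
$$J\sum_{k>N}\frac{(Cm)^k}{k!}\leq Cn\Big(\frac{Cm}{N}\Big)^N\leq Cn(e+\omega)^{-2\Lambda}=\frac Cn .$$

With probability at least $1-e^{-cn}$ the process has $n$ or more points. In that case, $n$ of them chosen at random form an i.i.d.\ sample from the normalized $p_{\mb t}$. Apply any estimator $\hat\mu$ to this sample, and decide for the prior whose $\bar\mu_k$ is nearer. The two error probabilities sum to at least $1-C/n$. By~\eqref{eq:sep}, this forces
\begin{equation}\label{eq:prob}
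\sup_{p\in\PP}\ \mathbb P_p\big(|\hat\mu-\mu_h(p)|\geq\delta/4\big)\geq1/4 .
\end{equation}
Since $\delta\geq ce^{-C\Lambda}$, the lower bound follows.

\section{Proof of Theorem~\ref{thm:main}: The Upper Bound}

Step I extends $S_p$ holomorphically to complex measures. Atoms must be allowed, since the variance of our estimator involves derivatives in the direction of point masses. Step II shows that no ball of radius $h$ has much influence. Step III estimates matrix entries of $S_p$, and Step IV recovers the eigenvalue.

\subsection{Step I: Extension to Complex Measures}

Let $\UU_r$ be the open set of complex measures $P=p+q$, where $p$ is a function with $a\leq p\leq b$ and $\|q\|_*<r$. For $s\in C(M)$, consider the equation
\begin{equation}\label{eq:res}
\int\kappa(x,y)\Big(h^{-2}[f]+f(x)-s(x)\Big)dP(y)=0\qquad(x\in M).
\end{equation}
It implies $(\EE_P+\BB_P)(f,\varphi)=\BB_P(s,\varphi)$ for all $\varphi\in C(M)$. In particular, $f=S_ps$ when $q=0$.

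\begin{lemma}\label{lm:ext}
Let $r$ be a small constant and $P\in\UU_r$. Then~\eqref{eq:res} has a unique solution $f=S_Ps\in C(M)$, and it is holomorphic in $P$. It satisfies $\|f\|_H\leq C\|s\|_\infty$. With $G=G_f+\|s\|_\infty$,
\begin{equation}\label{eq:point}
|f-f^\circ|\leq ChG,\qquad|f(x)|+h^{-1}|[f]|\leq Ce^\tau G(x).
\end{equation}
\end{lemma}

\begin{proof}
Let $f\neq0$ be a continuous solution. Put $f'=f-f^\circ$ and $\Theta=\sup|f'|/(hG)$, which is finite. The equation reads
$$(1+h^2)f'(x)KP(x)=\int\kappa f'(y)\,dP(y)-\int\kappa\Big([f^\circ]+h^2(f^\circ-s)(x)\Big)dP(y).$$
By~\eqref{eq:smooth}, the second integral and the $p$-part of the first are $O(hG(x))$. The $q$-part of the first is at most $Cr\Theta hG(x)$. Since $|KP|\geq c$, we get $\Theta\leq C+Cr\Theta$. For small $r$ this gives~\eqref{eq:point}.

The function $G$ varies by a bounded factor on balls of radius $h$. So for a Borel set $A$ with $h$-neighborhood $A^h$,
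\begin{equation}\label{eq:dom}
\begin{gathered}
\int_AG^2d|P|\leq C\int_{A^h}G^2dx,\\
\iint_{x\in A}\kappa e^{2\tau}G(x)^2\,d|P\otimes P-p\otimes p|\leq Cr\int_{A^h}G^2dx .
\end{gathered}
\end{equation}
Test the equation with $\bar f$ and replace $P\otimes P$ by $p\otimes p$ on the left. This gives
$$c\|f\|_H^2\leq Cr\|G\|_2^2+C\|s\|_\infty\|G\|_2.$$
As $\|G\|_2\leq C\|f\|_H+\|s\|_\infty$, we obtain $\|f\|_H\leq C\|s\|_\infty$ for small $r$. In particular, solutions are unique.

The operator acting on $f$ in~\eqref{eq:res} is an invertible multiplication plus a compact operator on $C(M)$. It is therefore invertible by the Fredholm alternative. It is linear in $P$, so its inverse is holomorphic in $P$.
\end{proof}

\subsection{Step II: Bound on Local Energy}

\begin{lemma}\label{lm:hole}
After decreasing $r$, there is $\theta_2\in(0,1]$ such that $\|G\|_\infty^2\leq Ch^{\theta_2-d}$ whenever $P\in\UU_r$ and $\|s\|_\infty\leq1$.
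\end{lemma}

\begin{proof}
Fix $x_0$, and write $B_\rho=B(x_0,\rho)$ and $E(\rho)=\int_{B_\rho}\gamma_f\leq C$. Let $\sqrt h\leq\rho\leq\rho_0/4$, and let $z$ be the mean of $f^\circ$ on $B_{4\rho}$. Put
$$X^2=\rho^{-2}\int_{B_{4\rho}}|f^\circ-z|^2dx+h,\qquad Y^2=E(4\rho)+\rho^d.$$
The definition of $G$ gives $\int_{B_{3\rho}}G^2dx\leq CY^2$. For $y\in B(x,h)$ we have $|f(x)-z|\leq|f^\circ(y)-z|+ChG(y)$. Averaging over $y$ gives
$$\int_{B_{2\rho}}|f-z|^2d|P|\leq C\rho^2X^2.$$

Let $\zeta$ be a $2/\rho$-Lipschitz cutoff that equals $1$ on $B_{3\rho/2}$ and $0$ outside $B_{2\rho}$. Test the equation with $\varphi=\zeta\,\overline{(f-z)}$. If $\zeta(x)\geq\zeta(y)$, then
$$[\varphi]=\min(\zeta(x),\zeta(y))\,[\bar f]+[\zeta]\,\overline{(f(x)-z)},$$
and the other case is symmetric. By~\eqref{eq:point}, the second term contributes to $\EE_P(f,\varphi)$ at most
$$C\rho^{-1}\int_{B_{2\rho}}G\,|f-z|\,d|P|\leq CXY.$$
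The same bound holds for $\BB_P(s-f,\varphi)$.

In the first term, replacing $P\otimes P$ by $p\otimes p$ costs at most $CrY^2$ by~\eqref{eq:dom}. What remains is at least $cE(\rho)-C\rho^\alpha$, by Lemma~\ref{lm:smooth}(a) and (b). For small $r$ we conclude that
\begin{equation}\label{eq:cacc}
E(\rho)\leq\tfrac14E(4\rho)+CX^2+C\rho^\alpha .
\end{equation}

Fix $k\in(1,2)$ with $k>2d/(d+2)$, and let $0<\eta<1$. Apply the Sobolev--Poincar\'e inequality to $f^\circ$, and then H\"older's inequality on $B_{\eta\rho}$ and on $B_{4\rho}\setminus B_{\eta\rho}$ separately:
\begin{align*}
X^2-h&\leq C\rho^d\Big(\rho^{-d}\int_{B_{4\rho}}\gamma_f^{k/2}\Big)^{2/k}\\
&\leq C\eta^{d(2/k-1)}E(4\rho)+C\big(E(4\rho)-E(\eta\rho)\big).
\end{align*}
For a small fixed $\eta$, \eqref{eq:cacc} becomes
$$E(\eta\rho)\leq\tfrac12E(4\rho)+C\big(E(4\rho)-E(\eta\rho)\big)+C\rho^\alpha.$$
That is, $E(\eta\rho)\leq\frac{C+1/2}{C+1}E(4\rho)+\rho^\alpha$. Iterating down to scale $\sqrt h$ gives $E(\sqrt h)\leq Ch^{\theta_2}$. Finally, $h^dG_f(x_0)^2\leq E(\sqrt h)+Ce^{-1/\sqrt h}$.
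\end{proof}

\subsection{Step III: Estimation of Matrix Entries}

Let $s,s'$ be real continuous functions bounded by $1$. Let $F(P)$ be either $\BB_P(s,s')$ or $\BB_P(S_Ps,s')$.

\begin{lemma}\label{lm:U}
For $1\leq N\leq n$ there is an estimator $\hat F$ such that, for all $p\in\PP$,
$$\E_p|\hat F-F(p)|^2\leq Ce^{-cN}+h^{\theta_2}\sum_{j=1}^N(Cj/m)^j .$$
\end{lemma}

\begin{proof}
We first check that, on $\UU_r$,
\begin{equation}\label{eq:infl}
|F(P)|\leq C,\qquad|DF(P)q|\leq Ch^{\theta_2-d}\,|q|(M).
\end{equation}
This is clear for the first choice of $F$. For the second, $|F|\leq C\int G\,d|P|\leq C$. Moreover, $F(P)$ is the stationary value of
$$\BB_P(f,s')+\BB_P(s,f')-(\EE_P+\BB_P)(f,f'),$$
attained at $f=S_Ps$ and $f'=S_Ps'$. So $DF$ is found by differentiating only the measures. The second bound then follows from~\eqref{eq:point} and Lemma~\ref{lm:hole}.

\emph{Polynomial approximation.} Let $O$ be a thin convex neighborhood of $[0,1]$ in the complex plane, independent of $h$, such that $1+z(P-1)\in\UU_r$ for all $z\in O$ and $P\in\UU_{r/4}$. Let $\psi$ map the unit disc conformally onto $O$ with $\psi(0)=0$, and put $w_0=\psi^{-1}(1)$. Define $F_N(P)$ as the degree $N$ Taylor polynomial at $0$ of
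$$w\mapsto F\big(1+\psi(w)(P-1)\big),$$
evaluated at $w_0$. By Cauchy's estimates, $|F-F_N|\leq C|w_0|^N$ on $\UU_{r/4}$. They also show that $F_N$ satisfies~\eqref{eq:infl} there, uniformly in $N$.

Since $\psi(0)=0$, $F_N$ is a linear combination of the Taylor terms of $F$ at $P=1$ of degree at most $N$. The Neumann series for~\eqref{eq:res} about $P=1$ shows that these terms are integrals of continuous kernels. Thus
$$F_N(P)=\sum_{k=0}^N\int b_k\,dP^{\otimes k},$$
with known continuous symmetric $b_k$. Let $\hat F$ be the real part of the sum of the corresponding $U$-statistics. This sum has mean $F_N(p)$.

\emph{Variance.} Expand $F_N(p+q)=F_N(p)+\sum_{j=1}^N\int a_j\,dq^{\otimes j}$ with symmetric $a_j$. The $j$-th component in Hoeffding's decomposition of the sum is the $U$-statistic whose kernel is the fully centered part of $a_j$. Centering is an orthogonal projection, so
\begin{equation}\label{eq:hoeff}
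\mathrm{Var}\,\hat F\leq\sum_{j=1}^N\binom nj^{-1}b^j\|a_j\|_{L^2(M^j)}^2 .
\end{equation}

For measures $q_2,\dots,q_j$ with $\|q_l\|_*\leq C$, put $u(x)=\int a_j(x,\cdot)\,dq_2\cdots dq_j$. Apply Cauchy's estimates to the two bounds~\eqref{eq:infl} for $F_N$, on the ball of radius $r/4$ about $p$. Then polarize, which costs at most a factor $e^j$. The first bound gives $|\int u\,dq_1|\leq C^j\|q_1\|_*$, and hence $\|u\|_1\leq C^j$. The second, in the direction of a point mass, gives $\|u\|_\infty\leq C^jh^{\theta_2-d}$. Therefore $\|u\|_2^2\leq C^jh^{\theta_2-d}$.

Partition $M$ into cells $A$ of diameter at most $h$ and volume at least $ch^d$. Let each $q_l$ put mass $\pm\vol(A)$ at a uniform point of each cell $A$, with all signs and points independent. Then $\|q_l\|_*\leq C$. Orthogonality of the signs gives $\E\|u\|_2^2\geq(ch^d)^{j-1}\|a_j\|_2^2$. Hence
$$\|a_j\|_2^2\leq h^{\theta_2}(Ch^{-d})^j.$$
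Insert this in~\eqref{eq:hoeff} and use $\binom nj\geq(n/j)^j$.
\end{proof}

\subsection{Step IV: Convergence Rate of Eigenvalues}

Since $\mu_h$ is bounded, we may assume that $\Lambda$ is large. Recall that $\Lambda\leq\log n$.

Suppose first that $h\leq n^{-1/(16d)}$. Take $N=\lfloor\epsilon\Lambda\rfloor$ with $\epsilon$ a small constant. For $j\leq N$ we have $(Cj/m)^j\leq(e+\omega)^N\leq n^\epsilon$. Lemma~\ref{lm:U} then gives mean squared error at most $Ce^{-c\Lambda}$.

Let $k\geq i$, and let $\Pi$ be the $\BB_p$-orthogonal projection onto $V_k$. Since $\|S_ps\|_H\leq C\|s\|_2$, Lemma~\ref{lm:smooth}(d) gives
$$\|S_p-\Pi S_p\Pi\|\leq2\|(I-\Pi)S_p\|\leq C(h+k^{-1/d}).$$
The nonzero eigenvalues of $\Pi S_p\Pi$ are those of $\mb B^{-1}\mb F$, where
$$\mb B=(\BB_p(\phi_j,\phi_l))_{j,l\leq k},\qquad\mb F=(\BB_p(S_p\phi_j,\phi_l))_{j,l\leq k}.$$
These matrices satisfy $cI\leq\mb B\leq CI$ and $0\leq\mb F\leq CI$. Estimate their entries by Lemma~\ref{lm:U}, using the standard bound $\|\phi_j\|_\infty\leq Cj^C$. Project the estimates onto these two convex sets in Frobenius norm.

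The $i$-th largest eigenvalue of $\hat{\mb B}^{-1}\hat{\mb F}$ then estimates $1/(1+\mu_h(p))$ with mean error at most
$$C\big(h+k^{-1/d}+k^Ce^{-c\Lambda}\big).$$
Taking $k=\lceil e^{\epsilon'\Lambda}\rceil$ with $\epsilon'$ small proves the upper bound in this case.

If $h>n^{-1/(16d)}$, we use the graph Laplacian. By~\eqref{eq:minmax}, multiplying $\kappa\,dP\,dP$ by a symmetric factor in $[e^{-\epsilon},e^\epsilon]$ changes $\mu_h$ by a factor in $[e^{-2\epsilon},e^{2\epsilon}]$. Partition $M$ into cells $A$ of diameter at most $\rho=n^{-1/(4d)}$ and volume at least $c\rho^d$. Freezing the kernel at one point of each cell multiplies it by $e^{O(\rho/h^2)}$. After that, the nonzero spectrum of $T_h$ depends only on the masses of the cells.

Put $W=\max_A|P_n(A)/P(A)-1|$. Summing the variances gives $\E W\leq C\rho^{-d}n^{-1/2}$. When $W\leq1/2$, we have $|\mu_h(P_n)-\mu_h(P)|\leq C(\rho/h^2+W)$. The truncated estimator therefore has risk at most $Cn^{-1/(8d)}\leq Ce^{-c\Lambda}$. This completes the proof of Theorem~\ref{thm:main}.

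\section{Proof of Corollary~\ref{cor:thr}: Bandwidth Thresholds}

We have $\Lambda\to\infty$ exactly when $\log(e+\omega)=o(\log n)$, and $\Lambda\geq c\log n$ exactly when $\omega$ is bounded. This gives (1) and (2).

For (3), let $1\leq m=n^{o(1)}$. If $m\leq\log n$, then $\Lambda\geq c\log n/\log\log n$. Otherwise $\Lambda\geq c\log n$. In both cases $\Lambda/\log(2m)\to\infty$, so $\RR=o(m^{-A})$.

Now let $p=1$ and $u\in V_i$ with $\|u\|_2=1$. The off-diagonal parts of $\EE_{P_n}(u)$ and $\BB_{P_n}(u)$ are $1-1/n$ times $U$-statistics with means $\EE_1(u)$ and $\BB_1(u)$. Their variances are $O(n^{-1}+n^{-2}h^{-d})=O(n^{-1})$. The diagonal adds $\pi^{-d/2}m^{-1}\int u^2dP_n$ to $\BB_{P_n}(u)$. As $V_i$ is finite dimensional, \eqref{eq:minmax} gives
$$\mu_h(P_n)\leq\frac{\mu_i}{1+\pi^{-d/2}/m}+O_{\mathbb P}(h+n^{-1/2}).$$
Lemma~\ref{lm:dilute}, with $\mb t=0$ and $R=\lfloor h^{-\beta_0}\rfloor$, gives $\mu_h(1)=\mu_i+O(h^c)$. Both error terms are $o(1/m)$, which proves (3).

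For (4), take $h=n^{-1/d}$, so that $e^{-C\Lambda}=h^{o(1)}$. Then~\eqref{eq:prob} forces $h^{2+o(1)}\leq Ch^{d/2-s}$, and hence $s\geq d/2-2$.

\section{Proof of Corollary~\ref{cor:unk}: Unknown Manifolds}

Only the upper bound needs a proof. Its constants are uniform over $\mathfrak M$, since they involve only bounds on the reach and on derivatives of the embeddings. We may assume that $n$ is large and $h\geq n^{-2/d}$, because otherwise $\Lambda$ is bounded.

Select, measurably, any $M'\in\mathfrak M$ that contains the first half of the sample. With probability $1-O(1/n)$, this half is $\eta$-dense in $M$ for $\eta=n^{-1/(2d)}$. The nearest-point projection $\pi$ onto $M'$ is then defined on $M$ and has uniformly bounded derivatives. Moreover, $\pi-\mathrm{id}$ vanishes on an $\eta$-dense subset of $M$.

Fix $k$, and consider a coordinate ball of radius $A_k\eta$ with $A_k$ large. The degree $k$ Taylor polynomial of $\pi-\mathrm{id}$ is $O(\eta^{k+1})$ on the dense subset. By Markov's inequality for polynomials, it is $O(\eta^{k+1})$ on the whole ball and its gradient is $O(\eta^k)$. Hence $\|\pi-\mathrm{id}\|_{C^1(M)}=O(\eta^k)$.

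It follows that $\pi:M\to M'$ is a diffeomorphism with Jacobian $1+o(1)$. So $\pi_\#P$ has a density in $[a/2,2b]$. The projection multiplies the kernel by $e^{O(\eta^k/h^2)}$, so it changes $\mu_h$ by $O(1/n)$ when $k$ is large. Apply Theorem~\ref{thm:main} on $M'$ to the projected second half of the sample. Halving $n$ changes $\Lambda$ by a bounded factor, and the corollary follows.

\section{Conclusion}

Without smoothness of the density, estimating an eigenvalue of $T_h$ has two thresholds. Consistency starts at $nh^d=n^{-o(1)}$, and polynomial accuracy starts at $nh^d\asymp\log n$. Near these thresholds the graph Laplacian is far from optimal.

Several questions remain. The constants in our two exponents do not match. So we do not identify the optimal power of $n$ above the connectivity scale, and we claim no gain over $(nh^d)^{-1/2}$ when $nh^d$ is a large power of $n$. Our upper bound uses the manifold structure, so it does not settle the conjecture of~\cite{Divol} for general metric measure spaces. We have treated only eigenvalues, and we make no claim that the estimator can be computed efficiently.

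\end{document}
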